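# Flatness and Length Generalization in Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized recurrent network can fit all sequences of length $T$ and behave arbitrarily on longer ones. It has been open whether flat minima resolve this ambiguity correctly. Kamber and Parhi (2026) conjectured that flatness favors instability: that the least sharpness of a global minimum is a non-increasing and non-constant function of its spectral radius. We settle this conjecture. For $m$-dimensional tokens, the function is non-increasing at every width $d\ge mT$, but it is constant once $d\ge m(2T-1)$, for every nonzero target.

We then show that the effect of flatness depends on how it is measured. For any stable teacher of order $r$ and spectral radius $\rho$, every interpolator of least Hessian trace agrees with the teacher at all lengths once $T$ exceeds a constant multiple of $r/(1-\rho)$, up to a logarithm added to $r$. This holds at every width, needs no symmetry, and is tight up to that logarithm. In contrast, minimizing the largest Hessian eigenvalue rules out exact extrapolation at every $T\ge4$, even for a teacher with one state.

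## 1 Introduction

Recurrent models are trained on short sequences and deployed on long ones, where they often fail (Buitrago Ruiz and Gu, 2025). The training loss of a wide network does not determine its behavior past the training length, so the outcome depends on which minimum is selected. Two selection principles are well studied. SGD with label noise decreases the trace of the Hessian along the set of minima (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Gradient descent with a large step is stable only where the largest Hessian eigenvalue is small (Wu et al., 2018; Cohen et al., 2021). We determine what each principle implies for length generalization in linear recurrent networks.

**Linear Recurrent Networks.** A network $\theta=(A,B,C)$ of width $d$ has $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times m}$ and $C\in\mathbb R^{m\times d}$. Starting from $h_{-1}=0$, it computes $h_t=Ah_{t-1}+Bx_t$ and outputs $Ch_t$. Its input-output map is given by the *Markov parameters* $M_t(\theta)=CA^tB$. Sequences of length $T$ involve only $\Phi(\theta)=[M_0\ \cdots\ M_{T-1}]$. Up to an additive constant, the square loss at the last step, or averaged over all steps, is

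$$\mathcal L(\theta)=\tfrac12\big\|(\Phi(\theta)-\Phi^*)\Sigma^{1/2}\big\|_F^2 .$$

Here $\Sigma\in\mathbb R^{mT\times mT}$ is the second moment of the input history, and $\Phi^*=[M_0^*\ \cdots\ M^*_{T-1}]$ is the least-squares solution. We assume $\Sigma\succ0$ and $\Phi^*\ne0$. After rescaling the loss, $\kappa^{-1}I\preceq\Sigma\preceq I$ for some $\kappa\ge1$. An *interpolator* is a network with $\Phi(\theta)=\Phi^*$.

**Sharpness at a Given Spectral Radius.** Let $\rho_{\rm co}(\theta)$ be the spectral radius of the controllable and observable part of $A$. For a sharpness measure $\sigma\in\{\operatorname{tr},\lambda_{\max}\}$ and $R\ge0$, define

$$s_\sigma(R)=\inf\big\{\sigma(\nabla^2\mathcal L(\theta)):\ \theta\text{ is an interpolator of width }d,\ \rho_{\rm co}(\theta)=R\big\}.$$

Kamber and Parhi (2026) observed that larger learning rates lead to larger $\rho_{\rm co}$ and worse length generalization. To explain this, they hypothesized that $s_{\lambda_{\max}}$ is non-increasing and non-constant when $d\ge mT$ and $T\ge2$ (their Hypothesis 1). We use an infimum, which covers the case in which a flattest point exists.

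### 1.1 Main Results

Our first theorem proves the monotonicity in this hypothesis and refutes the non-constancy.

**Theorem 1 (Sharpness and spectral radius).** *Let $\sigma\in\{\operatorname{tr},\lambda_{\max}\}$, $\Sigma\succ0$ and $\Phi^*\neq0$.*

1. *If $d\ge mT$, then $s_\sigma$ is finite and non-increasing on $[0,\infty)$.*
2. *If $d\ge m(2T-1)$, then $s_\sigma$ is constant on $[0,\infty)$.*

The proof shows that the least sharpness compatible with an input-output map depends only on $M_0,\dots,M_{2T-2}$. The loss fixes the first $T$ of these, and flatness chooses the other $T-1$. We next ask whether it chooses correctly.

Suppose that $M_t^*=C^*(A^*)^tB^*$ for a *teacher* of minimal width $r$ whose spectral radius is at most $\rho\in(0,1)$. A network *extrapolates* if $M_t(\theta)=M_t^*$ for all $t\ge0$. Let $\gamma$ be the nuclear norm of the infinite Hankel matrix $[M^*_{i+j}]$, and put $\Lambda=\kappa mT(1+\gamma)$. Let $\eta$ be the spectral norm of the submatrix of $\Sigma$ that couples lags below $T/4$ with lags at least $\lfloor T/2\rfloor$. For the population loss with white inputs, $\eta=0$.

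**Theorem 2 (Least trace implies extrapolation).** *There is an absolute constant $C_0$ with the following property. Suppose that $d\ge r$,*

$$T\ge C_0\,\frac{r+\log\Lambda}{1-\rho},\qquad\text{and}\qquad\eta\le\Lambda^{-C_0}.$$

*Then $\operatorname{tr}\nabla^2\mathcal L$ attains a minimum $S^*$ over the interpolators of width $d$, and:*

1. *Every minimizer extrapolates. Its hidden state is a fixed injective linear image of the teacher's state.*
2. *Every interpolator with $\operatorname{tr}\nabla^2\mathcal L(\theta)\le2S^*$ satisfies*
$$\Big(\sum_{t\le2T-2}\|M_t(\theta)-M_t^*\|_F^2\Big)^{1/2}\le3\kappa\big(\operatorname{tr}\nabla^2\mathcal L(\theta)-S^*\big).$$

The teacher may be non-normal and may have complex or repeated poles. The required length depends neither on the width nor on the teacher's smallest Hankel singular value. The theorem also applies to finite samples.

**Corollary 1.** *Let the teacher label $n$ sequences of independent standard Gaussian tokens, and use the last-step or the all-step square loss. Put $\Lambda_0=mT(1+\gamma)$. For an absolute constant $C_1$, suppose that $T\ge C_1(r+\log\Lambda_0)/(1-\rho)$ and $n\ge\Lambda_0^{C_1}$. Then, with probability at least $1-2e^{-mT}$, every interpolator of least Hessian trace extrapolates, at every width $d\ge r$.*

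A teacher of order $r$ is identifiable from length $2r$. Flatness needs the extra factor $1/(1-\rho)$.

**Theorem 3 (Lower bound on the training length).** *Let $m=1$, $\Sigma=I$, $r\ge5$, $d\ge2T-1$ and $2r\le T\le r/(32(1-\rho))$. For any $a>0$, consider the order-$r$ teacher $M_t^*=a\,t^{r-1}\rho^t$. Every extrapolating network has Hessian trace at least $c\sqrt r$ times the infimum over all interpolators, where $c>0$ is an absolute constant.*

For scalar white inputs and teachers with $\gamma\le1$, the worst-case training length is therefore $\Theta(r/(1-\rho))$ whenever $r$ is at least a large constant and at least $\log\frac1{1-\rho}$. For the largest eigenvalue, increasing the training length never suffices.

**Theorem 4 (Least top eigenvalue excludes extrapolation).** *Let $m=1$, $\Sigma=I$ and $M_t^*=a\rho^t$, with $a>0$ and $\rho\in(0,1)$. For every $T\ge4$ and $d\ge2T-1$,*

$$\inf_{\theta\ \text{interpolates}}\lambda_{\max}(\nabla^2\mathcal L(\theta))<\inf_{\theta\ \text{extrapolates}}\lambda_{\max}(\nabla^2\mathcal L(\theta)).$$

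Hence there is an interval of learning rates for which gradient descent has linearly stable global minima and none of them extrapolates.

| Sharpness measure | $s_\sigma$ at large width | Do the flattest interpolators extrapolate? |
|---|---|---|
| Trace, long training sequences | constant | Yes, for every stable teacher (Theorem 2) |
| Trace, $T\le r/(32(1-\rho))$ | constant | Not in general (Theorem 3) |
| Largest eigenvalue, any $T\ge4$ | constant | No, already for $r=1$ (Theorem 4) |

*Table 1: What flatness implies beyond the training length.*

## 2 Related Work

**Extrapolation in Linear Recurrent Networks.** Emami et al. (2021) study the infinite-width limit, and Cohen-Karlik et al. (2022) treat memoryless teachers. Cohen-Karlik et al. (2023) prove that a zero-loss limit of gradient flow extrapolates from length $T>2r$. They require symmetric transition matrices, with $B=C^\top$ for the teacher and at initialization. Theorem 2 concerns a different selection principle, and it covers all stable teachers and unconstrained students.

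The closest work is Kamber and Parhi (2026). They derive the largest Hessian eigenvalue at a global minimum, show that $\rho_{\rm co}$ is unbounded over global minima, and pose the hypothesis that Theorem 1 settles.

**Flatness in Matrix Factorization.** Ding et al. (2024) prove recovery guarantees for flat two-layer factorizations. Gatmiry et al. (2023) study the regularizer that the Hessian trace induces on a deep product. We use their notion of an induced regularizer. In Lemma 6 we also use their method of deriving a balance condition by differentiating along a matrix exponential. The recovery results in both papers concern random or nearly isometric measurements of an untied product. Here the weights are shared across time, and the unobserved entries form a fixed triangle of a Hankel matrix.

**Sensitivity and Hankel Completion.** For white inputs and $T=\infty$, the Hessian trace is the $L_2$-sensitivity of a state-space realization. Minimizing it over realizations of a *known* transfer function is classical (Yan and Moore, 1992; Helmke and Moore, 1994). In our problem the transfer function itself varies.

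Dropping the derivatives with respect to $A$ would reduce our problem to nuclear-norm completion of a Hankel matrix. Dai and Pelckmans (2015) and Usevich and Comon (2016) prove that this convex program is exact for one stable pole and for sufficiently small poles. The derivatives with respect to $A$ contribute a nonconvex quartic term, which we do not assume to be small.

## 3 Preliminaries

**Notation.** From now on, $\|\cdot\|$ is the Frobenius norm. If $X$ has $mT$ columns, then $X_j$ is its $j$th block of $m$ columns, for $0\le j<T$. The matrices $X_{<j}$ and $X_{\ge j}$ keep the indicated blocks and set the others to zero. The same notation applies to row blocks of a matrix with $mT$ rows.

A network defines a pair $(O,K)$ with row blocks $O_i=CA^i$ and column blocks $K_j=A^jB$, for $i,j<T$. Their product is the block Hankel matrix $H(\theta)=OK=[M_{i+j}]_{i,j<T}$. A *completion* is any block Hankel matrix $[M_{i+j}]_{i,j<T}$ with $M_t=M_t^*$ for $t<T$. The teacher's matrices are $O^*$, $K^*$ and $H^*$.

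**Realizations.** We use the following standard facts (Kailath, 1980). The transfer function of $\theta$ is $g(z)=C(zI-A)^{-1}B=\sum_tM_tz^{-t-1}$. Its *order* is the least width that realizes it, and a network of that width is *minimal*. In a minimal network of width $p$, the first $p$ blocks $A^jB$ together have rank $p$, as do the first $p$ blocks $CA^i$. Its eigenvalues are the poles of $g$. In particular, $\rho_{\rm co}$ is the largest modulus of a pole.

A sequence $M_0,\dots,M_{L-1},0,0,\dots$ is realized by a shift register of width $mL$, with $\rho_{\rm co}=0$. Padding with zeros increases the width without changing $g$.

The next lemma is the finite-horizon form of the Kalman decomposition.

**Lemma 1.** *For any product $OK$, an orthogonal change of the inner basis gives*

$$O=[\,0\ \ O^\flat\ \ O'\,],\qquad K=\begin{bmatrix}K'\\K^\flat\\0\end{bmatrix},$$

*where the middle block has size $\operatorname{rank}(OK)$. Thus $O^\flat K^\flat=OK$. Every factorization of $OK$ with this inner dimension equals $(O^\flat X^{-1},XK^\flat)$ for an invertible $X$.*

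*Proof.* Split the inner space into $\operatorname{range}K\cap\ker O$, its orthogonal complement in $\operatorname{range}K$, and $(\operatorname{range}K)^\perp$. The last claim is the uniqueness of rank factorizations. ∎

We also need a decay estimate of Bernstein–Walsh type, proved in Appendix A.

**Lemma 2.** *Let $A^*\in\mathbb R^{r\times r}$ have spectral radius at most $\rho\in(0,1)$, and suppose that $\varepsilon^2:=2\cdot9^r\rho^{\ell-r}\le1$. Every sequence $\xi_t=u^\top(A^*)^tv$ satisfies $\sum_{t\ge\ell}\xi_t^2\le\varepsilon^2\sum_{t<\ell}\xi_t^2$.*

## 4 The Regularizer Induced on Hankel Matrices

The derivative of $M_t$ in the direction $(\dot A,\dot B,\dot C)$ is

$$\dot M_t=\dot CK_t+O_t\dot B+\sum_{i+j=t-1}O_i\dot AK_j. \tag{1}$$

Let $J$ map $(\dot A,\dot B,\dot C)$ to $[\dot M_0\ \cdots\ \dot M_{T-1}]\Sigma^{1/2}$. At an interpolator, $\nabla^2\mathcal L=J^\top J$. This matrix has the same nonzero eigenvalues as $\Theta(O,K):=JJ^\top$.

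Formula (1) defines $\Theta(O,K)$ for every pair, whether or not the pair comes from a network. If $V_t$ are the blocks of $Y\Sigma^{1/2}$, then

$$\langle Y,\Theta Y\rangle=\Big\|\sum_tV_tK_t^\top\Big\|^2+\Big\|\sum_tO_t^\top V_t\Big\|^2+\Big\|\sum_{i+j\le T-2}O_i^\top V_{i+j+1}K_j^\top\Big\|^2. \tag{2}$$

So $\Theta$ is unchanged by zero padding and by orthogonal changes of the inner basis. Deleting inner coordinates can only decrease it in the semidefinite order.

Let $G(O,K)$ have column blocks $G_t=\sum_{i+j=t-1}\operatorname{vec}(O_i)\otimes K_j$ for $t<T$. The map $G$ is bilinear, and Cauchy–Schwarz gives

$$\|G(O,K)\|\le\sqrt T\,\|O\|\,\|K\|. \tag{3}$$

Let $\bar\Sigma=[\frac1m\operatorname{tr}\Sigma_{st}]_{s,t<T}\otimes I_m$, where $\Sigma_{st}$ are the $m\times m$ blocks of $\Sigma$. The first factor is an average of principal submatrices of $\Sigma$. Hence $\bar\Sigma$ obeys the same bounds in terms of $\kappa$ and $\eta$.

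**Lemma 3.** *The trace $S(O,K):=\operatorname{tr}\Theta(O,K)$ equals*

$$m\|K\Sigma^{1/2}\|^2+m\|\bar\Sigma^{1/2}O\|^2+\|G(O,K)\Sigma^{1/2}\|^2. \tag{4}$$

*Proof.* Sum the squared norms of the images under $J$ of the coordinate directions. The directions $\dot C$ give the first term. The directions $\dot B$ give $\sum_{s,t}\operatorname{tr}(\Sigma_{st})\langle O_s,O_t\rangle$, which is the second. For $\dot A=e_ue_v^\top$, row $a$ of $\dot M_t$ is $\sum_{i+j=t-1}(O_i)_{au}e_v^\top K_j$. As $(a,u,v)$ varies, these are the rows of $G_t$. ∎

**Definition 1 (Induced regularizer).** Let $F_\sigma(H)=\inf_{OK=H}\sigma(\Theta(O,K))$, where the inner dimension is unrestricted.

**Lemma 4.** *The infimum defining $F_\sigma(H)$ is attained with inner dimension $\operatorname{rank}H$, and $F_\sigma$ is upper semicontinuous. For every interpolator $\theta=(A,B,C)$,*

$$\inf_{X\ \text{invertible}}\sigma\big(\nabla^2\mathcal L(XAX^{-1},XB,CX^{-1})\big)=F_\sigma(H(\theta)). \tag{5}$$

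*Proof.* By Lemma 1 and (2), we may restrict to inner dimension $\operatorname{rank}H$. The objective is coercive by (4) and the bound $\lambda_{\max}(\Theta)\ge\operatorname{tr}\Theta/(m^2T)$. So a minimizer exists.

Appending balanced SVD factors of $\Delta$ to a minimizer gives a factorization of $H+\Delta$. Its value tends to $F_\sigma(H)$ as $\Delta\to0$, which proves upper semicontinuity.

A similarity acts on the pair by $(O,K)\mapsto(OX^{-1},XK)$, so the left side of (5) is at least the right side. For the converse, use the basis of Lemma 1 and write a minimizer as $(O^\flat X_0^{-1},X_0K^\flat)$. Take $X=\operatorname{diag}(\epsilon I,X_0,\epsilon^{-1}I)$. As $\epsilon\to0$, the transformed pair tends to this minimizer padded with zeros. ∎

## 5 Sharpness and the Spectral Radius

Similarities preserve $\rho_{\rm co}$. By Lemma 4, monotonicity will follow if we can move a pole outward while barely changing $H$ and without adding width. We do this by feedback.

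Let $(A,B,C)$ be minimal of width $p\ge1$, with characteristic polynomial $\chi$ and transfer function $g$. Define

$$\mathcal U_i=\{x:CA^sx=0\ \text{for all }s<i\},\qquad\mathcal V_j=\{y:y^\top A^sB=0\ \text{for all }s<j\}.$$

For $x\in\mathcal U_i$ and $y\in\mathcal V_j$, put

$$u=C(zI-A)^{-1}x,\qquad v=y^\top(zI-A)^{-1}B,\qquad\phi=y^\top(zI-A)^{-1}x.$$

As $z\to\infty$, we have $u=O(z^{-i-1})$, $v=O(z^{-j-1})$ and $\phi=O(z^{-1})$. For a scalar $\psi$, the rank-one update formulas give

$$C(zI-A-\psi xy^\top)^{-1}B=g+\frac{\psi\,uv}{1-\psi\phi},\qquad\det(zI-A-\psi xy^\top)=\chi\cdot(1-\psi\phi). \tag{6}$$

The feedback moves eigenvalues only if $\phi\not\equiv0$. A dimension count provides such a choice.

**Lemma 5.** *If $p\ge mT$, there exist $i+j=2T-2$, $x\in\mathcal U_i$ and $y\in\mathcal V_j$ with $\phi\not\equiv0$.*

*Proof.* Let $\nu_i=\dim\mathcal U_i-\dim\mathcal U_{i+1}$, which is the rank of $CA^i$ on $\mathcal U_i$. Then $\nu_i\le m$, and minimality gives $\sum_i\nu_i=p$.

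Let $\mathcal X_i$ be the smallest $A$-invariant subspace containing $\mathcal U_i$. For each $s<i$, the space $A^{i-s}\mathcal U_i$ lies in $\mathcal X_i\cap\mathcal U_s$, and $CA^s$ has rank $\nu_i$ on it. Hence $\dim(\mathcal X_i\cap\mathcal U_s)-\dim(\mathcal X_i\cap\mathcal U_{s+1})\ge\nu_i$. It follows that $\dim\mathcal X_i\ge\dim\mathcal U_i+i\nu_i$, and so

$$\sum_{i\ge0}\dim\mathcal X_i\ge\sum_s(2s+1)\nu_s\ge\frac1m\sum_s\nu_s\Big(\nu_s+2\sum_{s'<s}\nu_{s'}\Big)=\frac{p^2}m .$$

The same bound holds for the smallest $A^\top$-invariant subspaces $\mathcal Y_j\supseteq\mathcal V_j$.

If the lemma fails, then $\mathcal X_i\perp\mathcal Y_j$ whenever $i+j=2T-2$. Since $\mathcal X_0=\mathcal Y_0=\mathbb R^p$, both families vanish from index $2T-2$ onward. Summing $\dim\mathcal X_i+\dim\mathcal Y_{2T-2-i}\le p$ over $i$ gives $2p^2/m\le(2T-1)p$. This contradicts $p\ge mT$. ∎

*Proof of Theorem 1.* A shift register of width $mT$ shows that $s_\sigma(0)<\infty$. Let $\theta$ be an interpolator with $\rho_{\rm co}(\theta)=R<R'$. We construct interpolators $\theta'$ of width $d$ with $\rho_{\rm co}(\theta')=R'$ and $H(\theta')$ arbitrarily close to $H(\theta)$. Lemma 4 then gives $s_\sigma(R')\le F_\sigma(H(\theta))\le\sigma(\nabla^2\mathcal L(\theta))$, which proves part 1.

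Take a minimal realization $(A,B,C)$ of $\theta$. Its width $p$ is positive because $\Phi^*\neq0$.

*Case 1: $p<d$.* Let $q=d-p$. Let $i$ and $j$ be the largest indices with $\mathcal U_i\ne0$ and $\mathcal V_j\neq0$, and choose nonzero $x\in\mathcal U_i$ and $y\in\mathcal V_j$. Since $\mathcal U_{i+1}=0$, we have $m(i+1)\ge p$. Therefore $i+1+q\ge d/m\ge T$.

We claim that $u(R')\ne0$. Otherwise $x'=(R'I-A)^{-1}x$ satisfies $Cx'=0$ and $CA^{s+1}x'=R'CA^sx'-CA^sx$. Induction gives $x'\in\mathcal U_{i+1}=0$, a contradiction. In the same way, $v(R')\neq0$.

Set $f(z)=z^{q-1}(z-R')+\epsilon\phi(R')$. Let $(A_f,b,c^\top)$ be the companion realization of $1/f$, of width $q$. Define

$$A'=\begin{bmatrix}A&xc^\top\\\epsilon by^\top&A_f\end{bmatrix},\qquad B'=\begin{bmatrix}B\\0\end{bmatrix},\qquad C'=[\,C\ \ 0\,].$$

Take a Schur complement and apply (6) with $\psi=\epsilon/f$. This network has transfer function $g+\epsilon uv/(f-\epsilon\phi)$ and characteristic polynomial $\chi\cdot(f-\epsilon\phi)$. The added term is $O(z^{-i-j-2-q})=O(z^{-T-1})$, so the network interpolates.

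For $\epsilon\ne0$, the added term has a pole at $R'$. As $\epsilon\to0$, the characteristic polynomial tends to $\chi(z)z^{q-1}(z-R')$, so all its other roots eventually have modulus below $R'$. Thus $\rho_{\rm co}(\theta')=R'$ for small $\epsilon\neq0$, and $H(\theta')\to H(\theta)$.

*Case 2: $p=d$.* Take $x,y$ from Lemma 5 and replace $A$ by $A+\alpha xy^\top$. By (6), the transfer function changes by $O(z^{-2T})$, so $H$ is unchanged.

The characteristic polynomial is $\chi-\alpha\chi\phi$. It is monic, and its coefficients are unbounded as $\alpha\to\infty$. By continuity, the spectral radius equals $R'$ for some $\alpha$. If this network has $\rho_{\rm co}=R'$, we are done. Otherwise it has $\rho_{\rm co}<R'$ and order less than $d$, and Case 1 applies to it.

For part 2, let $d\ge m(2T-1)$. Every completion is the Hankel matrix of a shift register of width $d$. Lemma 4 and part 1 now give, for all $R$,

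$$s_\sigma(0)\le\inf_{H\text{ a completion}}F_\sigma(H)\le s_\sigma(R)\le s_\sigma(0). \tag{7}$$

∎

## 6 Results for the Trace of the Hessian

We prove Theorem 2 by comparing an optimal factorization of a completion with a factorization of $H^*$.

1. Section 6.1 shows that optimal factors are approximately balanced.
2. Section 6.2 extracts a copy of the teacher from them and measures the remainder by a squared norm $w$.
3. Section 6.3 shows that the remainder costs at least $w/(2\kappa)$ in sharpness.

The difficulty is that the cross terms between the teacher and the remainder could be of order $\sqrt w$. The Hankel structure forces them to be of order $w$, and the teacher's decay then makes them negligible.

Assume the hypotheses of Theorem 2 and write $F=F_{\rm tr}$. The notation $a\lesssim b$ means $a\le\Lambda^cb$, for an absolute constant $c$ that does not depend on $C_0$. Set

$$k=\lfloor T/2\rfloor,\qquad\ell=\lfloor T/8\rfloor,\qquad\varepsilon=(2\cdot9^r\rho^{\ell-r})^{1/2}.$$

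Since $\rho\le e^{-(1-\rho)}$, a large $C_0$ ensures that $\ell\ge r$ and that $\varepsilon+\eta$ is below any prescribed fixed power of $1/\Lambda$. In particular, we may assume $4\sqrt T\varepsilon\le1$.

Fix a completion $H=[M_{i+j}]$ with $F(H)\le2F(H^*)$. Fix any pair with $OK=H$ and $S(O,K)=F(H)$.

### 6.1 Optimal Factors Are Balanced

**Lemma 6.** *We have $\|O\|,\|K\|\lesssim1$. In the semidefinite order, $KK^\top\lesssim O^\top O\lesssim KK^\top$.*

*Proof.* The balanced SVD factors of $H^*$, together with (3) and (4), give $F(H^*)\le2m\gamma+T\gamma^2$. Also $S(O,K)\ge\frac m\kappa(\|O\|^2+\|K\|^2)$. This proves the first claim.

For fixed $O$, the terms of (4) that involve $K$ apply one quadratic form to each row of $K$. They therefore equal $\operatorname{tr}(KWK^\top)$ for a symmetric $W$, and (3) gives $\frac m\kappa I\preceq W\preceq(m+T\|O\|^2)I$. Likewise, the terms that involve $O$ equal $\operatorname{tr}(O^\top W'O)$, with $\frac m\kappa I\preceq W'\preceq(m+T\|K\|^2)I$.

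For symmetric $X$, the pair $(Oe^{-sX},e^{sX}K)$ also factors $H$. Optimality at $s=0$ gives $\operatorname{tr}\big(X(KWK^\top-O^\top W'O)\big)=0$. Hence $KWK^\top=O^\top W'O$, and the bounds on $W$ and $W'$ finish the proof. ∎

### 6.2 Extracting the Teacher

Since $2k-2<T$, we have $O_{<k}K_{<k}=O^*_{<k}K^*_{<k}$. This matrix has rank $r$. Apply Lemma 1 to the pair $(O_{<k},K_{<k})$, and list the $r$ middle coordinates first. In this basis, write the full factors as

$$O=[\,O^\flat\ \ O^\perp\,],\qquad K=\begin{bmatrix}K^\flat\\K^\perp\end{bmatrix}.$$

There is an invertible $X$ with $K^\flat_{<k}=XK^*_{<k}$ and $O^\flat_{<k}=O^*_{<k}X^{-1}$. Define

$$\hat K=XK^*,\qquad\hat O=O^*X^{-1},\qquad E=K^\flat-\hat K,\qquad D=O^\flat-\hat O,$$

$$w=\|K^\perp\|^2+\|O^\perp\|^2+\|E\|^2+\|D\|^2,\qquad\delta^2=\sum_{t=T}^{2T-2}\|M_t-M_t^*\|^2.$$

Then $\hat O\hat K=H^*$, $E_{<k}=0$ and $D_{<k}=0$. Applying Lemma 2 entrywise shows that every matrix $Y$ of compatible size satisfies

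$$\|Y\hat K_{\ge\ell}\|\le\varepsilon\|Y\hat K_{<\ell}\|,\qquad\|\hat O_{\ge\ell}Y\|\le\varepsilon\|\hat O_{<\ell}Y\|. \tag{8}$$

In particular, $\|\hat K\|\le\sqrt2\|K\|\lesssim1$ and $\|\hat O\|\lesssim1$.

**Lemma 7.** *We have $\delta\le\frac32w$ and $\|\hat K^\top E\|+\|D\hat O^\top\|\lesssim w$.*

*Proof.* Expanding $OK$ gives

$$H-H^*=\hat OE+D\hat K+\Xi,\qquad\Xi=DE+O^\perp K^\perp,\qquad\|\Xi\|\le w/2 .$$

Split the rows and columns at lag $k$, and let $e=\|\hat O_{<k}E\|+\|D\hat K_{<k}\|$.

The two off-diagonal corners of $\hat OE+D\hat K$ are $\hat O_{<k}E$ and $D\hat K_{<k}$. Each Markov parameter occurs at most $T$ times in $H$, so $\|H-H^*\|\le\sqrt T\delta$. Hence

$$e\le2\sqrt T\,\delta+w.$$

The lower right corner of $\hat OE+D\hat K$ is $\hat O_{\ge k}E+D\hat K_{\ge k}$. By (8), its norm is at most $\varepsilon e$. Since $2k\le T$, the same corner of $H-H^*$ contains $M_t-M_t^*$ for every $T\le t\le2T-2$. Hence

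$$\delta\le\varepsilon e+w/2.$$

With $4\sqrt T\varepsilon\le1$, these two inequalities give $e\le4\sqrt Tw$ and $\delta\le\frac32w$.

Passing to principal submatrices in Lemma 6 gives $K^\flat K^{\flat\top}\lesssim O^{\flat\top}O^\flat$. Using (8) twice, we obtain

$$\|\hat K^\top E\|\le\sqrt2\|K^{\flat\top}E\|\lesssim\|O^\flat E\|\le\|\hat OE\|+\|DE\|\le\sqrt2e+w/2\lesssim w.$$

The bound on $\|D\hat O^\top\|$ follows in the same way from $O^{\flat\top}O^\flat\lesssim K^\flat K^{\flat\top}$. ∎

### 6.3 The Cost of the Remainder

**Lemma 8.** $F(H)\ge F(H^*)+w/(2\kappa)$.

*Proof.* The rows of $G(O^\flat,K^\flat)$ are among the rows of $G(O,K)$. Discard the other rows in (4), and expand around $(\hat O,\hat K)$. With $\hat G=G(\hat O,\hat K)$, this gives

$$S(O,K)\ge S(\hat O,\hat K)+\frac m\kappa w+2(I_1+I_2+I_3),$$

where

$$I_1=m\langle\hat K\Sigma,E\rangle+\langle\hat G\Sigma,G(\hat O,E)\rangle,$$

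$$I_2=m\langle\bar\Sigma\hat O,D\rangle+\langle\hat G\Sigma,G(D,\hat K)\rangle,$$

$$I_3=\langle\hat G\Sigma,G(D,E)\rangle.$$

Since $S(\hat O,\hat K)\ge F(H^*)$, it suffices to show that $|I_1|+|I_2|+|I_3|\lesssim(\varepsilon+\eta)w$.

We use two estimates. First, if $Y'_{<k}=0$, then splitting $Y$ at lag $2\ell$ gives

$$|\langle Y\Sigma,Y'\rangle|\le\big(\eta\|Y\|+\|Y_{\ge2\ell}\|\big)\|Y'\|. \tag{9}$$

The same holds for $\bar\Sigma$. Second, $G(U_{<\ell},V_{<\ell})$ vanishes at all lags $t\ge2\ell$. So (3) gives

$$\|G(U,V)_{\ge2\ell}\|\le\sqrt T\big(\|U_{\ge\ell}\|\,\|V\|+\|U\|\,\|V_{\ge\ell}\|\big). \tag{10}$$

*The term $I_1$.* Write $\hat K=LV$, where $V$ has $r$ orthonormal rows and $L$ is invertible. Then $\|V\|=\sqrt r\lesssim1$, and (8) gives $\|V_{\ge\ell}\|\lesssim\varepsilon$. Put $E'=L^\top E$. Then $E'_{<k}=0$, and $\|E'\|=\|\hat K^\top E\|\lesssim w$ by Lemma 7. Since $G(\hat O,LV)=(I\otimes L)G(\hat O,V)$, we have

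$$I_1=m\langle V\Sigma,E'\rangle+\langle G(\hat O,V)\Sigma,G(\hat O,E')\rangle.$$

Both $E'$ and $G(\hat O,E')$ vanish below lag $k$. Now (3), (9) and (10) give $|I_1|\lesssim(\varepsilon+\eta)w$.

*The term $I_2$.* Write $\hat O=UL'$, where $U$ has $r$ orthonormal columns, and put $D'=DL'^\top$. Then $\|U_{\ge\ell}\|\lesssim\varepsilon$, $D'_{<k}=0$ and $\|D'\|=\|D\hat O^\top\|\lesssim w$. Also,

$$I_2=m\langle\bar\Sigma U,D'\rangle+\langle G(U,\hat K)\Sigma,G(D',\hat K)\rangle.$$

The same estimates give $|I_2|\lesssim(\varepsilon+\eta)w$.

*The term $I_3$.* The matrix $G(D,E)$ vanishes below lag $k$ and has norm at most $\sqrt Tw/2$. By (3), (8) and (10), $\|\hat G\|\lesssim1$ and $\|\hat G_{\ge2\ell}\|\lesssim\varepsilon$. So (9) gives $|I_3|\lesssim(\varepsilon+\eta)w$. ∎

### 6.4 Recovering the Teacher at All Lengths

*Proof of Theorem 2.* By Lemma 8, $F(H)\ge F(H^*)$ for every completion $H$. By Lemmas 1 and 4, the value $F(H^*)$ is attained by a pair $(O^*X^{-1},XK^*)$. This pair belongs to a network similar to the teacher, which we pad to width $d$. Hence $S^*=F(H^*)$, and the minimum is attained.

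If $\operatorname{tr}\nabla^2\mathcal L(\theta)\le2S^*$, then Lemmas 7 and 8 apply to $H=H(\theta)$. They give

$$\delta\le3\kappa\big(F(H)-S^*\big)\le3\kappa\big(\operatorname{tr}\nabla^2\mathcal L(\theta)-S^*\big).$$

This is part 2.

If $\theta$ is a minimizer, its own pair $(O,K)$ attains $F(H(\theta))$. Lemma 8 then gives $w=0$ for this pair. So there is an injective $P\in\mathbb R^{d\times r}$ with $K=PK^*$ and $OP=O^*$. In particular, $B=PB^*$ and $CP=C^*$.

For $j<k$ we have $APK_j^*=K_{j+1}=PA^*K_j^*$. These blocks $K_j^*$ span $\mathbb R^r$, so $AP=PA^*$. It follows that $h_t=Ph_t^*$ on every input, and that $CA^tB=C^*(A^*)^tB^*$ for every $t$. ∎

**Remark.** The horizon $2T-2$ in part 2 cannot be extended. For $d\ge2mT$, a shift register can have $H=H^*$ and an arbitrary $M_{2T-1}$. By (5), similar networks have trace arbitrarily close to $S^*$.

The width in Theorem 1(2) is also optimal for $m=1$ and the trace. Take $M_t^*=\rho^t$ in the regime of Theorem 2, with $T\le d\le2T-2$. Then $\rho_{\rm co}=0$ forces $M_{2T-2}=0$, so part 2 gives $s_{\rm tr}(0)>S^*=s_{\rm tr}(\rho)$.

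## 7 Result for the Largest Eigenvalue

The trace charges for every additional hidden direction. To first order, the largest eigenvalue charges only for directions that interact with its eigenvector. Other directions can then be used to lower it.

*Proof of Theorem 4.* For $v\in\mathbb R^T$, let $\Gamma(v)=[v_{i+j+1}]_{i,j<T}$, with $v_t=0$ for $t\ge T$. Formula (2) becomes

$$v^\top\Theta(O,K)v=\|Kv\|^2+\|O^\top v\|^2+\|K\Gamma(v)O\|^2. \tag{11}$$

Put $\varphi=(\rho^t)_{t<T}$ and $\varphi'=(t\rho^{t-1})_{t<T}$. The factorizations of $H^*$ with inner dimension one are $(c\varphi,b\varphi^\top)$ with $bc=a$. They satisfy

$$\Theta=(b^2+c^2)\varphi\varphi^\top+a^2\varphi'\varphi'^\top\succeq\Theta_0:=2a\varphi\varphi^\top+a^2\varphi'\varphi'^\top .$$

Equality holds at $O=K^\top=\sqrt a\,\varphi$, and we fix this pair. By Lemma 4, every extrapolating network has largest Hessian eigenvalue at least $\lambda_0:=\lambda_{\max}(\Theta_0)$. The entries of $\Theta_0$ are positive, so $\lambda_0$ is simple and has a positive unit eigenvector $v$.

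Let $u=\Gamma(v)\varphi$. Then $u_{T-1}=0$ and $u_{T-2}=v_{T-1}>0$. For a completion $H'=[M'_{i+j}]$, consider the three quantities

$$u^\top H'u,\qquad u^\top H'v,\qquad v^\top H'v.$$

Their last nonzero coefficients are on $M'_{2T-4}$, $M'_{2T-3}$ and $M'_{2T-2}$, respectively. These parameters are free because $T\ge4$. Choosing them in turn makes all three quantities vanish. Thus $\Pi H'\Pi=0$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}\{u,v\}$.

Factor $H'=O'K'$ with $K'=\epsilon\Pi+\epsilon^{-1}(I-\Pi)$ and $O'=H'K'^{-1}$. Then $K'\Pi$ and $\Pi O'$ both have norm $O(\epsilon)$. For $s\in[0,1]$, the pair

$$O^{(s)}=[\sqrt{1-s}\,O\ \ \sqrt s\,O'],\qquad K^{(s)}=\begin{bmatrix}\sqrt{1-s}\,K\\\sqrt s\,K'\end{bmatrix}$$

factors the completion $(1-s)H^*+sH'$. Its matrix $\Theta_s$ is a polynomial in $s$. Since $\lambda_0$ is simple, (11) gives

$$\frac{d}{ds}\lambda_{\max}(\Theta_s)\Big|_{s=0}\le-\lambda_0+\|K'v\|^2+\|O'^\top v\|^2+a\|K'u\|^2+a\|O'^\top u\|^2=-\lambda_0+O(\epsilon^2).$$

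Fix $\epsilon$ so that this is negative, and then take $s>0$ small. We obtain a completion with $F_{\lambda_{\max}}<\lambda_0$. By (7), some interpolator of width $d$ has largest Hessian eigenvalue below $\lambda_0$. ∎

## 8 Conclusion and Future Directions

In a linear recurrent network trained at length $T$, flatness acts as a regularizer on the first $2T-1$ Markov parameters. At large width, the infimum of sharpness is therefore the same at every spectral radius. The trace selects the teacher once the training length covers its memory, while the largest eigenvalue can exclude the teacher at every length.

These results describe minima and not training trajectories. In particular, Theorem 1 does not contradict the experiments of Kamber and Parhi (2026). It shows that, at large width, the existence of stable minima cannot account for the growth of $\rho_{\rm co}$ with the learning rate. Open questions include whether label noise SGD reaches the minimizers of Theorem 2, how large the gap in Theorem 4 can be, and what happens with noisy labels or input-dependent transitions.

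## Appendix A: Proof of Lemma 2

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $A^*$. Then

$$\xi(z):=\sum_t\xi_tz^t=\frac{p(z)}{\prod_i(1-\lambda_iz)}$$

for a polynomial $p$ of degree less than $r$. The function $\tilde\xi(z)=p(z)/\prod_i(z-\bar\lambda_i)$ is analytic on $|z|>\rho$, including at infinity. It has the same modulus as $\xi$ on the unit circle.

Put $R=\rho^{-1/2}$. By the expansion of $\tilde\xi$ in powers of $1/z$, its mean square on $|z|=R$ is at most its mean square on $|z|=1$.

The identity $|z-\bar\lambda|^2-|1-\lambda z|^2=(|z|^2-1)(1-|\lambda|^2)$ shows that, for $|z|=R$ and $|\lambda|\le\rho$,

$$\frac{|z-\bar\lambda|}{|1-\lambda z|}\le\frac{R-|\lambda|}{1-|\lambda|R}\le\frac{R-\rho}{1-\rho R}=R(1+R^{-1}+R^{-2})\le3R.$$

Hence $|\xi|\le(3R)^r|\tilde\xi|$ on $|z|=R$. Parseval's identity gives $\sum_t\xi_t^2R^{2t}\le(3R)^{2r}\sum_t\xi_t^2$. Therefore $\sum_{t\ge\ell}\xi_t^2\le\frac{\varepsilon^2}2\sum_t\xi_t^2$. Rearranging and using $\varepsilon\le1$ proves the lemma. ∎

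## Appendix B: Proof of Corollary 1

Stack each training sequence, most recent token first, into a standard Gaussian vector in $\mathbb R^{mT}$. Let $\hat\Sigma$ be the empirical second moment of these vectors. For $n\ge mT$, with probability at least $1-2e^{-mT}$, the matrix $\hat\Sigma-I$ has spectral norm $\zeta=O(\sqrt{mT/n})$ (Vershynin, 2018, Theorem 4.6.1).

The last-step loss has $\Sigma=\hat\Sigma$. The all-step loss has $\Sigma=\frac1T\sum_{s<T}Z^s\hat\Sigma(Z^s)^\top$, where $Z$ drops the most recent token and pads with zero. In both cases, $\Sigma$ is within $\zeta$ of a diagonal matrix with entries in $[1/T,1]$.

For large $C_1$ we have $\zeta\le1/(2T)$. Then $\Sigma/2$ satisfies our normalization with $\kappa=4T$ and $\eta\le\zeta$. Since $\Lambda\le4\Lambda_0^2$, both hypotheses of Theorem 2 hold once $C_1$ is large enough. ∎

## Appendix C: Proof of Theorem 3

Let $q=r-1\ge4$, $\nu=\log(1/\rho)$ and $\mu=M^*_{T-1}$. The assumptions give $1-\rho\le1/64$, so $\nu\le2(1-\rho)$ and $\nu T\le q/8$. For $m=1$, we identify $G_{t+1}$ with the square matrix $\sum_{j\le t}K_jO_{t-j}$. Then

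$$S(O,K)=\|O\|^2+\|K\|^2+\sum_{t\le T-2}\|G_{t+1}\|^2 .$$

**Extrapolating networks are sharp.** Suppose that $OK=H^*$. For $3T/4\le i<T$, we have $M^*_{2i}\ge(3/2)^qe^{-\nu T}\mu\ge e^{q/4}\mu$. Thus

$$\|O\|^2+\|K\|^2\ge2\operatorname{tr}H^*\ge2\lfloor T/4\rfloor e^{q/4}\mu .$$

For $1\le t\le T-2$,

$$\|G_{t+1}\|^2\ge\operatorname{tr}(G_{t+1}^2)=\sum_{|s|\le t}(t+1-|s|)M^*_{t+s}M^*_{t-s}=(M_t^*)^2\sum_{|s|\le t}(t+1-|s|)\Big(1-\frac{s^2}{t^2}\Big)^q .$$

The terms with $|s|\le t/(2\sqrt q)$ already contribute at least $3t^2(M_t^*)^2/(16\sqrt q)$.

There are $\lfloor T/q\rfloor$ integers $t$ in $[T-1-T/q,\ T-2]$. Each has $t\ge T/2$ and $M_t^*\ge(1-2/q)^q\mu\ge\mu/16$. Consequently, for an absolute constant $c_1>0$,

$$S(O,K)\ge c_1\big(T\mu\,e^{q/4}+\mu^2T^3q^{-3/2}\big). \tag{12}$$

**A flatter completion.** Put $\beta=q/(8T)$ and $N(t)=a\,t^qe^{-(\nu+\beta)t}$, so that $M_t^*=e^{\beta t}N(t)$. On $(0,T]$,

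$$\frac{N'}N\ge\frac{3q}{4t},\qquad\frac{N''}N=\Big(\frac{N'}N\Big)^2-\frac q{t^2}\ge0 .$$

Define $f(s)=N(T-1-s)$ for $0\le s<T$, and $f(s)=0$ for $s\ge T$. This sequence is convex and eventually zero. As in Pólya's criterion, it is a nonnegative combination of the sequences $(b-s)_+$ with integers $b\ge1$. Each matrix $[(b-|i-j|)_+]$ is a Gram matrix of indicators of intervals. Hence there are vectors $p_0,\dots,p_{T-1}$ with $\langle p_i,p_j\rangle=f(|i-j|)$.

Set $K_j=e^{\beta j}p_j$ and $O_i=e^{\beta i}p_{T-1-i}^\top$. Then $O_iK_j=e^{\beta(i+j)}f(|T-1-i-j|)$. This depends only on $i+j$, and it equals $M^*_{i+j}$ when $i+j<T$. So $OK$ is a completion.

We have $\|O\|^2=\|K\|^2\le T\mu e^{q/8}$. The bound on $N'/N$ gives $f(s)\le f(0)e^{-3qs/(4T)}$, and therefore

$$\|G_{t+1}\|^2=e^{2\beta t}\sum_{j,j'\le t}f(|j-j'|)^2\le2Te^{2\beta t}f(0)^2\Big(1+\frac Tq\Big).$$

Finally, $f(0)^2\sum_{t\le T-2}e^{2\beta t}\le\mu^2/(2\beta)$. For an absolute constant $c_2$, this yields

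$$S(O,K)\le c_2\big(T\mu\,e^{q/8}+\mu^2T^3q^{-2}\big). \tag{13}$$

By (7), the infimum of the Hessian trace over interpolators of width $d\ge2T-1$ is at most the right side of (13). Comparing (12) with (13) term by term gives the factor $c\sqrt r$. ∎
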